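# Sharp Logarithmic Bounds for the Convex Dual of Two-Layer Convolutional Neural Networks with Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong et al. convexified the two-layer soft-thresholding network by replacing its activation with diagonal matrices generated from random filters. The convex network contains neurons that the original one lacks, and its optimal value can be smaller. We determine by how much. For a fixed filter size and $P$ random filters, the worst-case ratio is $\Theta(\log P)$ under uniform sampling and $\Theta(\log^{3/2}P)$ under Gaussian sampling. The upper bound holds for all bounded inputs, all labels and any number of pixels, when the thresholds are trainable or the fixed threshold is sufficiently small. The lower bound holds for every threshold. The main step is to express the optimality constraint of the convex network as a singular integral of that of the original network.

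## I. Introduction

Soft-thresholding is a standard tool in denoising [1] and a common activation in networks for sparse recovery [2]. Training such networks is a non-convex problem. For two-layer ReLU networks, the difficulty can be removed by an exact convex reformulation, in both the fully connected [3] and the convolutional case [4]. The reformulation uses the fact that a ReLU neuron acts as a fixed binary diagonal matrix on each cell of a hyperplane arrangement.

Xiong et al. [5] transferred this construction to the two-layer convolutional network with soft-thresholding (primal ST-CNN). Let $\mathbf Y$ be the matrix of image patches and $\tau_\lambda$ the soft-thresholding operator. Their starting point is the identity

$$\tau_\lambda(\mathbf{Yu})=\mathbf Q\mathbf{Yu},\qquad \mathbf Q_{ii}=\Big(1-\frac{\lambda}{|\mathbf y_i^\top\mathbf u|}\Big)_+ . \tag{1}$$

They generate $\mathbf Q$ from a random filter, freeze it, and train neurons $\mathbf{QYw}$ by convex optimization. The result is called the dual ST-CNN, and [5] asserts that the two networks have the same optimal value.

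However, the entries in (1) vary with $\mathbf u$ inside each cell. Unless $\mathbf w$ is parallel to $\mathbf u$, the vector $\mathbf{QYw}$ is generally not a soft-thresholding neuron. In fact, three patches suffice to make the two values differ (Section IV-A). This leads to our question: *how much more can the dual ST-CNN achieve than the network it stands for?*

The closest earlier results concern the gated ReLU [6], which has binary frozen matrices and no sign constraints. Mishkin, Sahiner and Pilanci [7] convert its solutions into ReLU networks at a price governed by the condition number of a submatrix of the data. They also show that their conversion admits no absolute constant. Kim and Pilanci [8] obtain a factor $O(\sqrt{\log I})$ for $I$ Gaussian samples whose dimension is proportional to $I$. Neither result covers (1), and neither gives a bound that is uniform over many patches of small dimension. For binary gates, the price can be linear in the number of gates even on three patches (Section IV-B).

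We show that for the matrices (1) the price is polylogarithmic in the number of gates, whatever the number or conditioning of the patches, and we find its exact order. First, we describe the primal value by a dual certificate. Second, we bound the correlation of this certificate with an arbitrary dual neuron. Third, we prove that for a random gate the correlation has an exponential tail that does not depend on the data. Finally, we construct certificates that attain the resulting bound.

Section II collects the notation and tools. Section III states and proves the main theorem. Section IV gives worked examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Filters have size $m\times m$ with $m\ge2$, and $D=m^2$. The input image has $I$ pixels with values in $[-1,1]$. Its zero-padded patches are the rows $\mathbf y_i^\top$ of $\mathbf Y\in[-1,1]^{I\times D}$, and the label is $\mathbf x\in\mathbb R^I$. Our upper bounds hold for every matrix in $[-1,1]^{I\times D}$, so they also cover batches of images.

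For $t\ge0$ and $\mathbf g\in\mathbb R^D$, set

$$\tau_t(s)=(s-t)_+-(-s-t)_+,\qquad q(s)=(1-1/|s|)_+,\qquad \mathbf Q(\mathbf g)=\operatorname{diag}\big(q(\mathbf y_i^\top\mathbf g)\big),$$

with $q(0)=0$. Both $\tau_t$ and $q$ are 1-Lipschitz. The matrix in (1) is $\mathbf Q(\mathbf u/\lambda)$, and we call $\mathbf g=\mathbf u/\lambda$ a *gate*.

We write $\mathbf e_\ell$ for the coordinate vectors, and $C_0$ for absolute constants that may change from line to line. We fix an even smooth function $\chi$, supported in $(-2,2)$ and equal to 1 on $[-1,1]$.

### B. Basic Lemmas and Definitions

*Lemma 1* (Fourier multipliers [9, Theorem 6.2.7], [10, Ch. VI, §4]): Let $\omega\in C^\infty(\mathbb R^2)$ satisfy $|\partial^\alpha\omega(\boldsymbol\xi)|\le C_\alpha(1+\|\boldsymbol\xi\|_2)^{-|\alpha|}$ for every multi-index $\alpha$. Let $T$ be the operator on tempered distributions that multiplies the Fourier transform by $\omega$. Then

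$$\|T\|_{L^p\to L^p}\le C_\omega\,p\qquad(2\le p<\infty).$$

Away from the origin, the convolution kernel of $T$ is a smooth function that decays faster than every power at infinity.

*Definition 1* (Variation norm, cf. [11]): Let

$$\mathcal A=\{\tau_t(\mathbf{Yw}):\|\mathbf w\|_2\le1,\ t\ge0\},\qquad N(\mathbf z)=\max_{\mathbf a\in\mathcal A}\mathbf z^\top\mathbf a .$$

The set $\mathcal A$ is compact and symmetric. Let $\|\mathbf f\|_{\mathcal A}$ be the least $\sum_k a_k$ over representations $\mathbf f=\sum_k a_k\mathbf a_k$ with $a_k\ge0$ and $\mathbf a_k\in\mathcal A$, or $+\infty$ if there is none. By convex separation,

$$\|\mathbf f\|_{\mathcal A}=\sup\{\mathbf z^\top\mathbf f:N(\mathbf z)\le1\}. \tag{2}$$

*Definition 2* (Gate laws): The gates $\mathbf g_1,\dots,\mathbf g_P$ are independent samples from one of two laws:

- the uniform law on $[-\sigma,\sigma]^D$ with $\sigma\ge3$, for which we set $\Lambda_P=1$;
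- the Gaussian law with independent $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$, for which we set $\Lambda_P=\sqrt{\log P}$.

## III. Model and Theory

### A. Primal and Dual Models

For $\lambda,\beta>0$, the primal ST-CNN of unrestricted width has the value

$$p^*=\inf_{K,\mathbf u_k,v_k}\Big\|\sum_{k=1}^K\tau_\lambda(\mathbf{Yu}_k)v_k-\mathbf x\Big\|_2^2+\beta\sum_{k=1}^K\big(\|\mathbf u_k\|_2^2+v_k^2\big). \tag{3}$$

Let $p_0^*=p_0^*(\beta)$ be the same infimum when every filter has its own trainable, unpenalized threshold $\lambda_k\ge0$. Clearly $p_0^*\le p^*$. We need both values because the rescaling in [5, Appendix A] preserves the output only if the threshold is rescaled as well.

The dual ST-CNN [5, Eq. (21) and the remark after it] has the value

$$d_P^*=\min_{\mathbf w_j,\mathbf w_j'\in\mathcal C(\mathbf g_j)}\Big\|\sum_{j=1}^P\mathbf Q(\mathbf g_j)\mathbf Y(\mathbf w_j'-\mathbf w_j)-\mathbf x\Big\|_2^2+2\beta\sum_{j=1}^P\big(\|\mathbf w_j\|_2+\|\mathbf w_j'\|_2\big), \tag{4}$$

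where the sign constraints are

$$\mathcal C(\mathbf g)=\{\mathbf w:\ \tau_1(\mathbf y_i^\top\mathbf g)\,\mathbf y_i^\top\mathbf w\ge0\ \text{ for all } i\}.$$

In [5] there are $I$ summands, the index of the diagonal matrix is suppressed, and the sampling law is not specified. We allow one gate per summand and any $P$. Our upper bounds hold even without the sign constraints, and our lower bounds hold with them.

### B. Theoretical Analysis

*Theorem 1* (Main theorem): Let $P\ge3$, $n=\min\{I,\log P\}$ and $\lambda,\beta>0$. There are constants $c,C>0$, depending only on $m$ and the gate law, with the following properties.

(a) For every $\mathbf Y$ and $\mathbf x$ chosen independently of the gates, with probability at least $1-1/P$,

$$p_0^*\le C\Lambda_P\,n\,d_P^*,\qquad p^*\le C\Big(1+\frac{I\lambda}{\sqrt{2\beta}}\Big)^2\Lambda_P\,n\,d_P^* . \tag{5}$$

(b) Suppose that $n\ge C$ and $\max\{I,\log P\}\ge n\log n$. There are a deterministic image with at most $I$ pixels and a deterministic label such that, with probability at least $1-1/P$,

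$$p^*\ge p_0^*\ge c\,\Lambda_P\,n\,d_P^*>0. \tag{6}$$

(c) Suppose that $C\le P\le I$. Take any image with $I$ pixels in $[0,1]$ and both sides at least $m$. Form the input by adding i.i.d. centered Gaussian noise of positive variance and clipping to $[0,1]$. There is a label, independent of the gates, for which (6) holds with probability at least $1-1/P$ over the noise and the gates. Here $c$ and $C$ also depend on the noise level.

*Remark:* Taking the worst case over all data sets, $p_0^*/d_P^*$ has exact order $\log P$ for uniform gates and $\log^{3/2}P$ for Gaussian gates. The same holds for $p^*/d_P^*$ over instances with $\lambda\le\sqrt\beta/I$. The proof of (a) gives the stronger inequality $p_0^*(\beta/\kappa)\le d_P^*$ with $\kappa=C\Lambda_Pn$, so only the weight-decay term needs to be discounted.

The derivation has four steps.

1) Theorem 2 describes the primal value by a certificate $\mathbf z$.
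2) Theorem 3 gives estimates that hold for every gate.
3) Theorem 4 proves an exponential tail for a random gate.
4) Theorem 5 constructs a certificate that gains a fixed amount at each of many scales.

We then prove Theorem 1. Theorem 6 treats labels that may depend on the gates.

*Theorem 2:* We have

$$p_0^*=\min_{\mathbf f}\ \|\mathbf f-\mathbf x\|_2^2+2\beta\|\mathbf f\|_{\mathcal A}=\max_{N(\mathbf z)\le\beta}\ 2\mathbf z^\top\mathbf x-\|\mathbf z\|_2^2, \tag{7}$$

and $p^*\le(1+I\lambda/\sqrt{2\beta})^2p_0^*$.

This auxiliary statement adapts standard rescaling and duality arguments [3], [12]. It is proved in Appendix A.

A certificate for (7) must satisfy $N(\mathbf z)\le\beta$. A certificate for (4) is obtained if $\|\mathbf F(\mathbf g_j)\|_2\le\beta$ for every $j$, where

$$\mathbf F(\mathbf g)=\mathbf Y^\top\mathbf Q(\mathbf g)\mathbf z .$$

So we must compare $\mathbf F$ with $N$. Fix $\mathbf z$, write $N=N(\mathbf z)$, and introduce the signed measure $\mu=\sum_i z_i(\delta_{\mathbf y_i}-\delta_{-\mathbf y_i})$. Then

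$$\Big|\int(\mathbf y^\top\mathbf u-t)_+\,d\mu(\mathbf y)\Big|\le3\|\mathbf u\|_2N\qquad(\mathbf u\in\mathbb R^D,\ t\in\mathbb R). \tag{8}$$

Indeed, the integral is $\mathbf z^\top\tau_t(\mathbf{Yu})$ for $t\ge0$, and it is $\mathbf z^\top(2\tau_0(\mathbf{Yu})-\tau_{|t|}(\mathbf{Yu}))$ for $t<0$.

Fix a coordinate $\ell$. For a function $f$ on $\mathbb R$, put

$$\langle f\rangle_{\mathbf g,t}=\int f(\mathbf y^\top\mathbf g-t)\,y_\ell\,d\mu(\mathbf y).$$

Since $q$ is even and vanishes on $[-1,1]$, for $t>0$ we have

$$tF_\ell(\mathbf g/t)=\langle q_t\rangle_{\mathbf g,t},\qquad q_t(s)=\frac{t\,s_+}{t+s_+}. \tag{9}$$

*Theorem 3:* The following estimates hold for every $\mathbf g\in\mathbb R^D$.

(i) If $f\in C^5(\mathbb R)$ is supported in $[-2,2]$, then for every $t\in\mathbb R$,

$$|\langle f\rangle_{\mathbf g,t}|\le C_0\|f\|_{C^5}(1+\|\mathbf g\|_2)N.$$

(ii) Suppose that $f(0)=0$, that $f$ is $C^5$ away from 0, and that $|s^kf^{(k)}(s)|\le\min\{s^2,1\}$ for $s\ne0$ and $0\le k\le5$. Then for $t\in[1,2]$,

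$$|\langle f\rangle_{\mathbf g,t}|\le C_0(1+\|\mathbf g\|_1)N.$$

(iii) Let $\varepsilon=\min\{1,\min_i\big||\mathbf y_i^\top\mathbf g|-1\big|\}$, with $\log(e/0)=\infty$. Then

$$\|\mathbf F(\mathbf g)\|_2\le C_0\,m\,(1+\|\mathbf g\|_1)\min\{I,\log(e/\varepsilon)\}\,N.$$

The proof is in Appendix B. Part (iii) loses a constant for each dyadic distance from the kink at which a patch occurs. For a random gate there can be about $\log I$ such distances. The next theorem shows that their contributions cancel at most gates.

*Theorem 4:* Let $L\ge1$, and let $\mathbf g$ be uniform on $[-L,L]^D$. For every $\mathbf Y$, every fixed $\mathbf z$ and every $p\ge2$,

$$\big(\mathbb E\|\mathbf F(\mathbf g)\|_2^p\big)^{1/p}\le C_0D^2L\,p\,N(\mathbf z). \tag{10}$$

*Proof:* We construct one operator, independent of the data, that produces the factor $y_\ell$ in (9) from the integrals in (8). Let $T$ have the multiplier

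$$\omega(\xi,\zeta)=\frac\zeta\xi\,\chi\Big(\frac\zeta\xi\Big)\big(1-\chi(\xi)\big),$$

extended by zero at $\xi=0$. It is supported where $|\xi|\ge1$ and $|\zeta|\le2|\xi|$. It is smooth, and it is homogeneous of degree zero outside a bounded set. Hence Lemma 1 applies.

*Step 1: The action of $T$ on a hinge.* Let $\vartheta$ be the inverse Fourier transform of $\chi$. It is an even Schwartz function with integral 1. Define

$$h(s)=s_+-\int(s-r)_+\vartheta(r)\,dr=-\int_{|s|}^\infty(r-|s|)\vartheta(r)\,dr .$$

The first expression shows that $s_+-h(s)$ is smooth. The second shows that $h$ and all its derivatives decay rapidly at infinity.

For $|y|\le1$ we have $\omega(\xi,y\xi)=y(1-\chi(\xi))$. Thus, with $T$ acting in the variables $(a,b)$,

$$T\big[f(s+a+yb)\big]=y\,(f-f*\vartheta)(s+a+yb).$$

This follows from Fourier inversion for Schwartz $f$, and by continuity for tempered $f$. Apply it with $f(s)=s_+$ to each term of

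$$G_{\mathbf g}(a,b)=\int\big(\mathbf y^\top\mathbf g+a+y_\ell b\big)_+\,d\mu(\mathbf y).$$

Since $|y_\ell|\le1$ on the support of $\mu$, we obtain the exact identity

$$(TG_{\mathbf g})(-t,b)=\langle h\rangle_{\mathbf g+b\mathbf e_\ell,\,t}. \tag{11}$$

*Step 2: A local moment bound.* Let $\mathbf g\in[-3L,3L]^D$. By (8), $|G_{\mathbf g}(a,b)|\le C_0DLN(1+|b|)$ on $\mathbb R^2$. Split $G_{\mathbf g}$ into its parts inside and outside the disc of radius 4 about the origin. By Lemma 1, the image of the inner part has $L^p$ norm at most $C_0pDLN$. By the decay of the kernel, the image of the outer part is bounded by $C_0DLN$ on $[-2,-1]\times[0,1]$. Therefore (11) gives

$$\int_1^2\!\int_0^1|\langle h\rangle_{\mathbf g+b\mathbf e_\ell,t}|^p\,db\,dt\le(C_0pDLN)^p .$$

Integrate in $\mathbf g$ over the box obtained from $[-2L,2L]^D$ by extending its $\ell$th side to $[-2L-1,2L]$. This box has volume at most $2(4L)^D$. Each of its translates by $b\mathbf e_\ell$, $b\in[0,1]$, contains $[-2L,2L]^D$. Hence

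$$\int_1^2\!\int_{[-2L,2L]^D}|\langle h\rangle_{\mathbf g,t}|^p\,d\mathbf g\,dt\le2(4L)^D(C_0pDLN)^p. \tag{12}$$

*Step 3: Replacing $h$ by $q_t$.* For $t\in[1,2]$, define $f_t$ by

$$q_t(s)-h(s)=\chi(s)\big(s_+-h(s)\big)+f_t(s).$$

The first term on the right is a fixed smooth function supported in $[-2,2]$, so Theorem 3(i) applies to it. For $|s|\le1$ we have $f_t(s)=-s_+^2/(t+s_+)$. For $|s|\ge1$ we have $|s^kf_t^{(k)}(s)|\le C_0$ for $k\le5$. Thus Theorem 3(ii) applies to $f_t/C_0$, uniformly in $t$. By (9),

$$|tF_\ell(\mathbf g/t)-\langle h\rangle_{\mathbf g,t}|\le C_0DLN$$

on the domain of (12). So (12) also holds for $tF_\ell(\mathbf g/t)$.

Substitute $\mathbf g=t\mathbf g'$ and keep only $\mathbf g'\in[-L,L]^D$. Since $\int_1^2t^{D+p}dt\ge2^D/(D+1)$, we get

$$\mathbb E|F_\ell(\mathbf g')|^p\le2(D+1)(C_0pDLN)^p$$

for uniform $\mathbf g'$. Now $(2D+2)^{1/p}\le2\sqrt D$. Minkowski's inequality in $L^{p/2}$, applied to $\sum_\ell F_\ell^2$, contributes another factor $\sqrt D$ and proves (10). ∎

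We turn to the lower bound. A primal neuron changes its slope by a constant amount along each of its kinks. The dual neuron $q(\mathbf y^\top\mathbf g)y_2$ changes its slope by an amount proportional to $y_2$. We test this difference at $J$ scales, placing the tests so that a primal neuron collects only a bounded total from all of them.

*Theorem 5:* Let $\mathbf g\in\mathbb R^D$ have entries $g_1\ge2$ and $|g_2|\le1/2$. Let $J,M$ be positive integers, and let $A\ge2$ satisfy $A^M\ge J$. There is a set $\mathcal T\subset[0,1]^2\times\{0\}^{D-2}$ of $6JM$ points with the following property. If each point of $\mathcal T$ has at least $k\ge1$ rows of $\mathbf Y$ within Euclidean distance

$$\varepsilon=A^{-J}/(200\|\mathbf g\|_2),$$

then some $\mathbf z\in\mathbb R^I$ satisfies

$$N(\mathbf z)\le1,\qquad \mathbf z^\top\mathbf Q(\mathbf g)\mathbf{Ye}_2\ge\frac{g_1J}{155},\qquad\|\mathbf z\|_2\le\frac{g_1A^J}{\sqrt k}. \tag{13}$$

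*Proof:* Use the coordinates

$$\mathbf y(\alpha,\gamma)=\Big(\frac{1+\alpha-g_2\gamma}{g_1},\ \gamma,\ 0,\dots,0\Big),\qquad|\alpha|\le\tfrac12,\quad0\le\gamma\le1 .$$

These points lie in $[0,1]^2\times\{0\}^{D-2}$ and satisfy $\mathbf y^\top\mathbf g=1+\alpha$. Set

$$\delta_j=A^{-j},\qquad\gamma_{j,r}=\frac{rJ+j}{2MJ}\qquad(1\le j\le J,\ \ 0\le r<2M).$$

The heights $\gamma_{j,r}$ are distinct multiples of $1/(2MJ)$. For fixed $j$ their spacing is $1/(2M)$, and $\gamma_{j,r+M}=\gamma_{j,r}+1/2$. Define

$$\Delta_jf(\gamma)=\frac{f(\delta_j,\gamma)-2f(0,\gamma)+f(-\delta_j,\gamma)}{\delta_j},\qquad \nu(f)=\frac1M\sum_{j=1}^J\sum_{r=0}^{M-1}\big[\Delta_jf(\gamma_{j,r+M})-\Delta_jf(\gamma_{j,r})\big].$$

Let $\mathcal T$ be the set of points evaluated by $\nu$. The absolute values of its coefficients sum to $8\sum_jA^j\le16A^J$.

We claim that every hinge $f=(a\alpha+b\gamma+b_0)_+$ satisfies

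$$|\nu(f)|\le15|a|. \tag{14}$$

If $a=0$ or $b=0$, then $\nu(f)=0$. Otherwise normalize $|a|=1$, and put $\gamma_0=-b_0/b$ and $\rho_j=\delta_j/|b|$. A direct calculation gives

$$\Delta_jf(\gamma)=\big(1-|\gamma-\gamma_0|/\rho_j\big)_+ .$$

Consecutive values of $\rho_j$ differ by the factor $A\ge2$. We divide the scales into three groups.

- *Scales with $\rho_j\ge1$.* Each bracket in $\nu$ is at most $1/(2\rho_j)$ in absolute value. These scales contribute at most 1.
- *Scales with $A^{-M}\le\rho_j<1$.* There are at most $M$ of them. At scale $j$, at most $4M\rho_j+1$ heights give a nonzero term. These scales contribute at most $\sum_j(4\rho_j+1/M)\le9$.
- *Scales with $\rho_j<A^{-M}$.* Every contributing height lies within $1/J$ of $\gamma_0$. There are at most $4M+1$ such heights over all scales together. They contribute at most 5.

This proves (14). For $\|\mathbf w\|_2\le1$, the function $\tau_t(\mathbf y^\top\mathbf w)$ is a difference of two hinges with $|a|\le1/g_1$. So its value under $\nu$ is at most $30/g_1$. In contrast, $q(\mathbf y^\top\mathbf g)y_2=\gamma\alpha_+/(1+\alpha)$ has the value

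$$\sum_{j=1}^J\frac1{2(1+\delta_j)}\ge\frac J3 .$$

Divide each coefficient of $\nu$ equally among $k$ rows within distance $\varepsilon$ of its point, and add the results to obtain $\mathbf z'\in\mathbb R^I$. The triangle inequality gives $\|\mathbf z'\|_2\le16A^J/\sqrt k$. The value on any 1-Lipschitz function changes by at most $16A^J\varepsilon=0.08/\|\mathbf g\|_2$, so $N(\mathbf z')\le31/g_1$.

The function $q(\mathbf y^\top\mathbf g)y_2$ has Lipschitz constant at most $\|\mathbf g\|_2+1\le1.5\|\mathbf g\|_2$ on $[-1,1]^D$. Hence

$$\mathbf z'^\top\mathbf Q(\mathbf g)\mathbf{Ye}_2\ge J/3-0.12\ge J/5 .$$

The vector $\mathbf z=g_1\mathbf z'/31$ satisfies (13). ∎

*Proof of Theorem 1(a):* Let $\kappa=C\Lambda_Pn\ge1$, and let $\mathbf z$ maximize (7) with $\beta/\kappa$ in place of $\beta$. This vector does not depend on the gates.

For uniform gates, apply Theorem 4 with $L=\sigma$ and $p=2\log P$. By Markov's inequality, a given gate violates

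$$\|\mathbf F(\mathbf g)\|_2\le eC_0D^2Lp\,N(\mathbf z) \tag{15}$$

with probability at most $e^{-p}=P^{-2}$.

For Gaussian gates, take $L=\max\{1,\sigma\sqrt{2\log(4DP^2)}\}$. A gate falls outside $[-L,L]^D$ with probability at most $1/(2P^2)$. Inside this cube its density is at most $(L/\sigma)^D$ times the uniform density. With $p=\log(2P^2(L/\sigma)^D)$, it therefore lies in the cube and violates (15) with probability at most $1/(2P^2)$.

In both cases $L=O(\Lambda_P)$ and $p=O(\log P)$. With probability at least $1-1/P$, all gates lie in the cube and satisfy (15). Together with Theorem 3(iii), and for large enough $C$, this gives

$$\|\mathbf F(\mathbf g_j)\|_2\le\kappa N(\mathbf z)\le\beta\qquad\text{for all }j .$$

Any output $\mathbf f$ of (4) then satisfies $\mathbf z^\top\mathbf f\le\beta\sum_j(\|\mathbf w_j\|_2+\|\mathbf w_j'\|_2)$. Since $\|\mathbf f-\mathbf x\|_2^2\ge2\mathbf z^\top(\mathbf x-\mathbf f)-\|\mathbf z\|_2^2$, we conclude that

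$$d_P^*\ge2\mathbf z^\top\mathbf x-\|\mathbf z\|_2^2=p_0^*(\beta/\kappa)\ge p_0^*(\beta)/\kappa .$$

The bound on $p^*$ follows from Theorem 2. ∎

*Proof of Theorem 1(b) and (c):* We may assume that $P$ is large. Put $\mathbf g^*=L\mathbf e_1$, where $L=2$ for uniform gates and $L=\frac\sigma2\sqrt{\log P}\ge2$ for Gaussian gates.

Suppose that an image with $I_0$ pixels in $[0,1]$ satisfies the hypothesis of Theorem 5 for $\mathbf g^*$. Set

$$\mathbf x=\mathbf Q(\mathbf g^*)\mathbf{Ye}_2,\qquad\beta_0=\frac{kA^{-2J}}{155L},\qquad\eta=\sqrt{\beta_0/I_0}<1 .$$

It suffices to treat $\beta=\beta_0$, because multiplying both $\mathbf x$ and $\beta$ by $s>0$ multiplies both $p_0^*$ and $d_P^*$ by $s^2$. Inserting $\beta_0\mathbf z$ from (13) into (7) gives

$$p_0^*\ge\frac{2\beta_0LJ}{155}-\frac{\beta_0^2L^2A^{2J}}k\ge\frac{\beta_0LJ}{155}. \tag{16}$$

Assume that some gate satisfies $\|\mathbf g_j-\mathbf g^*\|_1\le\eta$. All patches are nonnegative, so $\mathbf y_i^\top\mathbf g_j\ge-\eta>-1$ and $\mathbf e_2\in\mathcal C(\mathbf g_j)$. Take $\mathbf w_j'=\mathbf e_2$ and set all other weights to zero. Since $q$ is 1-Lipschitz,

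$$d_P^*\le I_0\eta^2+2\beta_0=3\beta_0,\qquad\text{and so}\qquad p_0^*\ge\frac{LJ}{465}\,d_P^* . \tag{17}$$

Also $d_P^*>0$, because $\mathbf x\ne\mathbf0$.

Within distance 1 of $\mathbf g^*$, the gate density is at least a constant times $P^{-1/4}$. Therefore, if

$$\eta^D\ge P^{-1/4}, \tag{18}$$

a suitable gate exists except with probability $\exp(-\Omega(\sqrt P))\le1/(2P)$. It remains to satisfy (18) and the hypothesis of Theorem 5 with $J$ proportional to $n$.

For (b), let $c_1=1/(18D)$, $J=\lfloor c_1n\rfloor\ge2$ and $k=1$. Choose

$$(A,M)=\begin{cases}(2,\lceil\log_2J\rceil),&I\ge\log P,\\ (J,1),&I<\log P.\end{cases}$$

Place the points of $\mathcal T$ side by side as $m\times m$ blocks of one image, so that $I_0=6DJM$. In both cases the assumption in (b) gives $I_0\le I$ and $J\log A\le c_1\log P$. For large $P$ we then have $\eta^{-2}=930DJMLA^{2J}\le P^{3c_1}$, which implies (18).

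For (c), we have $n=\log P$ and $I_0=I$. Let $c_1=1/(2D(D+2))$, $J=M=\lfloor c_1\log P\rfloor$ and $A=2$. The law of each pixel dominates $\rho$ times Lebesgue measure on $[0,1]$, where $\rho>0$ depends only on the noise level. The image contains at least $I/(4D)$ disjoint blocks, and these are independent. Each is within $\varepsilon=2^{-J}/(200L)$ of a given point of $\mathcal T$ with probability at least

$$\theta=(\rho\varepsilon/m)^D\ge P^{-Dc_1}\ge P^{-1/2}$$

for large $P$. Take $k=\lceil I\theta/(8D)\rceil$. By the Chernoff bound and $I\ge P$, the hypothesis of Theorem 5 fails with probability at most $6J^2\exp(-I\theta/(32D))\le1/(2P)$. Finally,

$$\eta^2\ge\frac{\theta\,4^{-J}}{1240DL}\ge P^{-(D+2)c_1}$$

for large $P$, which is (18). ∎

Theorem 1 compares optimal values for a label fixed in advance. One may instead ask to reproduce a dual neuron exactly on every pixel. The price then depends on $I$, even for one gate.

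*Theorem 6:* (i) For every $\mathbf Y$ and $0<\delta\le1/2$, a gate drawn from either law satisfies, with probability at least $1-\delta$,

$$\|\mathbf Q(\mathbf g)\mathbf{Yw}\|_{\mathcal A}\le C_0\,m(1+\|\mathbf g\|_1)\log(I/\delta)\,\|\mathbf w\|_2\qquad\text{for all }\mathbf w .$$

(ii) For every $I\ge D$ there is an image with at most $I$ pixels in $[0,1]$ such that

$$\|\mathbf Q(\mathbf g)\mathbf{Ye}_2\|_{\mathcal A}\ge\frac{g_1}{155}\Big\lfloor\frac{\log_2I}4\Big\rfloor$$

for all gates with $g_1\ge2$, $|g_2|\le1/2$ and $600m\|\mathbf g\|_2\le I^{1/4}$.

*Proof:* (i) If $\mathbf y_i\ne\mathbf0$, then $\mathbf y_i^\top\mathbf g$ has a symmetric unimodal density, which is at most 1 outside $(-1/2,1/2)$. By a union bound, the quantity $\varepsilon$ in Theorem 3(iii) is at least $\delta/(4I)$ with probability at least $1-\delta$. That theorem holds for all $\mathbf z$ simultaneously, so (2) gives the claim.

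(ii) Let $B=\lfloor\sqrt I/m\rfloor$. Form an image from the blocks $(a/B,b/B,0,\dots,0)$ with $1\le a,b\le B$. Every point of $[0,1]^2\times\{0\}^{D-2}$ is within $\sqrt2/B\le3m/\sqrt I$ of a patch. Hence Theorem 5 applies with $A=2$, $k=1$ and $J=M=\lfloor\frac14\log_2I\rfloor$. Now use (2). ∎

## IV. Worked Examples

Three exact calculations illustrate the theory. They show that the primal and dual values can differ, that binary gates admit no logarithmic bound, and that the label must be independent of the gates. Coordinates after the second are zero in the first two examples.

### A. The Dual Value Can Be Strictly Smaller

Take the patches $(0,1)$, $(0.1,1)$, $(0.2,1)$, the label $\mathbf x=(0,0,1/2)$, the gate $\mathbf g=10\mathbf e_1$ and $\beta=1/120$. Then $\mathbf x=\mathbf Q(\mathbf g)\mathbf{Ye}_2$ and $\mathbf e_2\in\mathcal C(\mathbf g)$. Any dual ST-CNN containing this gate therefore has value at most $2\beta$.

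On these patches, the second difference of a hinge whose filter has norm at most 1 lies in $[0,1/10]$. So $\mathbf z=(1,-2,1)/12$ satisfies $N(\mathbf z)\le\beta$, and (7) gives

$$d_P^*\le\frac1{60}<\frac1{24}\le p_0^*\le p^* .$$

Thus the equality in [5, Theorem 1] fails, at every width and threshold. The strict inequality persists for all gates near $\mathbf g$.

### B. Binary Gates Lose a Factor of Order $P$

The gated ReLU program [7] replaces $\mathbf Q(\mathbf g)$ in (4) by $\operatorname{diag}(\mathbb 1[\mathbf{Yg}\ge0])$ and has no sign constraints. Let $P\ge8$ and $\varepsilon=8/P$. Take the patches $(-\varepsilon,1)$, $(0,1)$, $(\varepsilon,1)$, the label $(0,0,1)$ and $\beta=\varepsilon/6$.

A Gaussian gate has the pattern $(0,0,1)$ with probability $\arctan(\varepsilon)/(2\pi)\ge1/P$. So with probability at least $1-1/e$ some gate has this pattern, and the gated value is at most $2\beta$. The certificate $(\beta/\varepsilon)(1,-2,1)$ shows that every ReLU network has objective at least $\beta/\varepsilon$. The ratio is at least $P/16$.

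### C. Labels That Depend on the Gate

Use the image of Theorem 6(ii) and one gate. With probability bounded below independently of $I$, this gate has $g_1\in[2,3]$ and all other entries in $[0,1/2]$. Then $\mathbf e_2\in\mathcal C(\mathbf g)$.

Choose the label $\mathbf Q(\mathbf g)\mathbf{Ye}_2$ after seeing the gate. The dual value is at most $2\beta$. For large $I$ and small $\beta$, the calculation (16) gives $p_0^*=\Omega(\beta\log I)$. Hence the independence assumption in Theorem 1(a) cannot be dropped.

## V. Conclusion

The dual ST-CNN is a richer model than the primal ST-CNN, and its advantage grows slowly with the number of sampled gates. For trainable or sufficiently small thresholds, the worst-case advantage has exact order $\log P$ for uniform gates and $\log^{3/2}P$ for Gaussian gates, however many pixels are used.

These bounds describe how far the dual value can fall below the primal one. With too few gates it can also lie above it. The labels in the lower bounds are outputs of a dual neuron, and we do not claim the same gap for clean-image labels. When $I$ and $\log P$ are within a factor $\log n$ of each other, the exact joint dependence on $I$ and $P$ remains open, as does the optimal dependence on the filter size.

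## VI. Appendix

### A. Proof of Theorem 2

For $s>0$ we have $\tau_{st}(sa)=s\tau_t(a)$. Hence a neuron $(\mathbf u,v)$ with any threshold outputs $|v|\|\mathbf u\|_2$ times an element of $\mathcal A$, at cost $\|\mathbf u\|_2^2+v^2\ge2|v|\|\mathbf u\|_2$. Conversely, $a\tau_t(\mathbf{Yw})$ is produced at cost at most $2a$ by $\mathbf u=\sqrt a\,\mathbf w$, $v=\sqrt a$ and threshold $\sqrt a\,t$. This proves the first equality in (7).

If $N(\mathbf z)\le\beta$, then for every $\mathbf f$,

$$\|\mathbf f-\mathbf x\|_2^2+2\beta\|\mathbf f\|_{\mathcal A}\ge\|\mathbf f-\mathbf x\|_2^2+2\mathbf z^\top\mathbf f\ge2\mathbf z^\top\mathbf x-\|\mathbf z\|_2^2 .$$

At the minimizer $\mathbf f^*$, first-order optimality shows that $\mathbf z=\mathbf x-\mathbf f^*$ satisfies $N(\mathbf z)\le\beta$ and $\mathbf z^\top\mathbf f^*=\beta\|\mathbf f^*\|_{\mathcal A}$. Both inequalities are then equalities, which proves the second equality in (7).

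Write $\mathbf f^*=\sum_ka_k\tau_{t_k}(\mathbf{Yw}_k)$ with $a_k>0$, $\|\mathbf w_k\|_2\le1$ and $\sum_ka_k=S=\|\mathbf f^*\|_{\mathcal A}$. At most $I$ terms are needed. Indeed, minimality forces the coefficients of any linear dependence among the atoms to sum to zero, so moving along it removes a term without changing $S$.

Replace term $k$ by $r_k=\max\{1,\lceil a_kt_k^2/\lambda^2\rceil\}$ identical neurons with threshold $\lambda$ and weights

$$\mathbf u=\sqrt{a_k/r_k}\,\mathbf w_k,\qquad v=\sqrt{a_k/r_k}.$$

Their total cost is at most $2a_k$. Their output is $a_k\tau_{t_k'}(\mathbf{Yw}_k)$, where $t_k'=\lambda\sqrt{r_k/a_k}$ satisfies $0\le t_k'-t_k\le\lambda/\sqrt{a_k}$. The network output therefore moves in Euclidean norm by at most

$$\sqrt I\,\lambda\sum_k\sqrt{a_k}\le I\lambda\sqrt S\le I\lambda\sqrt{p_0^*/(2\beta)} .$$

The triangle inequality gives $\sqrt{p^*}\le(1+I\lambda/\sqrt{2\beta})\sqrt{p_0^*}$. ∎

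### B. Proof of Theorem 3

(i) We use the Radon representation of a smooth function by ridge functions, as in Ongie et al. [13]. If $\varphi''\in L^1(\mathbb R)$ and $\varphi'(-\infty)=0$, then

$$\varphi(s)-\varphi(0)=\int\big[(s-r)_+-(-r)_+\big]\varphi''(r)\,dr .$$

Since $\mu$ has total mass zero, (8) yields

$$\Big|\int\varphi(\mathbf y^\top\mathbf u+a)\,d\mu\Big|\le3\|\varphi''\|_{L^1}\|\mathbf u\|_2N\qquad(a\in\mathbb R). \tag{19}$$

Let $\Phi(\alpha,\gamma)=f(\alpha)\gamma\chi(\gamma)$. This function is $C^5$ and supported in $[-2,2]^2$, so

$$|\widehat\Phi(\boldsymbol\xi)|+\|\nabla\widehat\Phi(\boldsymbol\xi)\|_2\le C_0\|f\|_{C^5}(1+\|\boldsymbol\xi\|_2)^{-5}.$$

Fourier inversion in polar coordinates gives

$$\Phi(\alpha,\gamma)=\int_0^\pi\varphi_\theta(\alpha\cos\theta+\gamma\sin\theta)\,d\theta,\qquad\varphi_\theta(s)=\frac1{4\pi^2}\int_{\mathbb R}|r|\,\widehat\Phi(r\cos\theta,r\sin\theta)\,e^{irs}\,dr .$$

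The function $r\mapsto|r|^3\widehat\Phi(r\cos\theta,r\sin\theta)$ and its derivative have $L^2$ norms at most $C_0\|f\|_{C^5}$. By Plancherel's theorem, so does $(1+|s|)\varphi_\theta''(s)$. The Cauchy–Schwarz inequality then gives $\|\varphi_\theta''\|_{L^1}\le C_0\|f\|_{C^5}$. Also $\varphi_\theta'(-\infty)=0$ by the Riemann–Lebesgue lemma.

Substitute $(\alpha,\gamma)=(\mathbf y^\top\mathbf g-t,\,y_\ell)$ and note that $\chi(y_\ell)=1$. Applying (19) with $\mathbf u=\mathbf g\cos\theta+\mathbf e_\ell\sin\theta$ and integrating over $\theta$ proves (i).

(ii) and (iii). Suppose that $f(0)=0$ and $|s^kf^{(k)}(s)|\le\min\{|s|^b,1\}$ for $k\le5$, where $b\in\{1,2\}$. Let $\psi(s)=\chi(s)-\chi(2s)$, which vanishes unless $1/2<|s|<2$. Put $f_j(s)=f(2^js)\psi(s)$. Then

$$f(s)=\sum_{j\in\mathbb Z}f_j(2^{-j}s),\qquad\|f_j\|_{C^5}\le C_0\min\{2^{bj},1\}.$$

By (i), scale $j$ contributes at most

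$$C_0\min\{2^{bj},1\}\big(1+2^{-j}\|\mathbf g\|_2\big)N$$

to $|\langle f\rangle_{\mathbf g,t}|$. It contributes nothing unless it is *occupied*, meaning that $2^{j-1}<|\mathbf y^\top\mathbf g-t|<2^{j+1}$ for some $\mathbf y\in\{\pm\mathbf y_i\}$.

For $t\in[1,2]$, an occupied scale satisfies $2^{j-1}<\|\mathbf g\|_1+2$. So the scales $j\ge1$ contribute at most $C_0(1+\|\mathbf g\|_1)N$ in total. Each scale $j\le0$ contributes at most $C_02^{(b-1)j}(1+\|\mathbf g\|_2)N$. For $b=2$ these terms are summable, which proves (ii).

For (iii), take $b=t=1$ and $f=q_1/C_0$, and use (9). Each of the $2I$ points $\pm\mathbf y_i$ occupies at most two scales, and every occupied scale has $2^{j+1}>\varepsilon$. Thus at most $\min\{4I,\ 2+\log_2(1/\varepsilon)\}$ scales $j\le0$ are occupied. This bounds each $|F_\ell(\mathbf g)|$, and passing to the Euclidean norm costs the factor $\sqrt D=m$. ∎
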